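\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title{A PSPACE-complete $i$\textsc{-Mark} game with a single subtraction move}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Last}{Last}
\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cU}{{\mathcal U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
In Sopena's game $\imark(S,D)$, two players take turns reducing one pile, either by subtracting an element of $S$ or by dividing exactly by an element of $D$. Friman and Nivasch, and then Nivasch and Rubinstein, found polynomial-time algorithms for several families of these games with $|S|=1$.

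We show that one subtraction move already suffices for hardness. There are a fixed integer $s$ and a fixed finite set $D$ for which deciding the winner of $\imark(\{s\},D)$, given the pile size in binary, is PSPACE-complete. We also show that it is undecidable, given $s$, a finite set $D$ and a residue class modulo $s$, whether the class contains a $P$-position. In the other direction, for every fixed $s$ and finite $D$, the winner can be found in polynomial time if $s$ is not divisible by a product of two (possibly equal) elements of $D$, and the Sprague--Grundy function can be computed in polynomial time if no element of $D$ divides $s$.
\end{abstract}

\section{Introduction}

Let $S$ be a finite set of positive integers and $D$ a finite set of integers that are at least $2$. A position of Sopena's game $\imark(S,D)$~\cite{sopena} is an integer $n\ge0$. A move replaces $n$ by $n-s$, where $s\in S$ and $s\le n$, or by $n/d$, where $d\in D$ divides $n$ and $n>0$. A player who cannot move loses. This paper is about the case $S=\{s\}$.

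\subsection{Other subtraction-division games}

The family goes back to the game \textsc{Mark} of Berlekamp and Buhler~\cite{bb}, whose moves are to $n-1$ and to $\lfloor n/2\rfloor$. Fraenkel~\cite{fraenkel} and Guo~\cite{guo} gave efficient strategies for \textsc{Mark} and for its generalization \textsc{Mark}-$t$, and Kupin~\cite{kupin} studied games in which quotients are rounded up. These games have aperiodic solutions, which can nevertheless be read off the digits of $n$.

\subsection{Background on impartial games}

The positions reachable from $n$ in one move are its \emph{options}. A position is a \emph{$P$-position} if none of its options is a $P$-position, and an \emph{$N$-position} otherwise; this is its \emph{outcome}. The player to move wins exactly from the $N$-positions. The Sprague--Grundy value $\SG(n)$ is the least nonnegative integer that is not the value of an option of $n$. It vanishes exactly at the $P$-positions.

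In $\imark(\{s\},D)$, call a position \emph{blocked} if some division move leads from it to a $P$-position. Along a residue class modulo $s$, a blocked position is an $N$-position, and from there the outcomes alternate until the next blocked position. Thus each class remembers just one bit, the phase of this alternation, and every blocked position overwrites that bit.

\subsection{Polynomial-time algorithms and hardness}

We regard the game as fixed and the input $n$ as written in binary. Polynomial time therefore means time polynomial in $\log n$.

Hardness is known for subtraction games on several piles. Larsson and W\"astlund~\cite{lw} and Fink~\cite{fink} showed that such games can simulate cellular automata, and Gurvich and Vyalyi~\cite{gv} constructed a fixed one that requires exponential time. Parfenov and Vyalyi~\cite{pv} proved hardness of evaluating one-dimensional recurrences whose offsets are part of the input. The division moves of $\imark$ do form a multidimensional subtraction game on the exponents of the primes in $n$. However, these exponents are $O(\log n)$, so division moves alone reach only polynomially many positions. Any hardness has to involve the subtraction moves.

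\subsection{Previous results on \texorpdfstring{$i$}{i}-Mark}

Sopena~\cite{sopena} found the outcomes of $\imark([1,t-1],\{d\})$ for $d\not\equiv1\pmod t$, and asked about games with several divisors. Friman and Nivasch~\cite{fn} solved the case $d\equiv1\pmod t$ and the games $\imark(\{2\},\{k\})$ with $k$ odd, and they conjectured a pattern for $\imark(\{s\},\{d\})$ with $s,d$ coprime. For $\imark(\{1\},\{2,3\})$ they proved that the values $0,1,2$ appear with bounded gaps, and they asked for a polynomial-time algorithm.

Nivasch and Rubinstein~\cite{nr} found such an algorithm for every game $\imark(\{1\},\{d_1,d_2\})$. It rests on \emph{convergence}: a computation started from wrongly guessed values corrects itself within a bounded distance. They observed that convergence can fail, for instance in $\imark(\{2\},\{2,4\})$, and asked how far their theorem extends.

\subsection{Our contributions}

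Our main result is that there is a game $\imark(\{s\},D)$ whose outcome problem is PSPACE-complete. So, unless $\mathrm P=\mathrm{PSPACE}$, the algorithms of \cite{fn,nr} cannot be extended to all games with one subtraction move, by convergence or by any other method. See Section~\ref{sec_hard}.

The difficulty is that a residue class keeps its one bit only while none of its positions is blocked. Hence the division moves out of the class must lead into long stretches of $N$-positions. To create such stretches we need further divisors, and these also act on the class that we wanted to protect. Lemma~\ref{lem_columns} breaks this circle. Lemma~\ref{lem_mask} then lets us declare prescribed periodic sets to be $N$-positions, after which residue classes can serve as logic gates and memory cells.

Our second result concerns gaps. It is undecidable whether the value $0$ appears with bounded gaps, or at all, in a given residue class modulo $s$ of a given game $\imark(\{s\},D)$. See Section~\ref{sec_gaps}.

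Our third result shows that hardness requires an arithmetic relation between $s$ and $D$. If no product of two (possibly equal) elements of $D$ divides $s$, then outcomes can be computed in polynomial time. This covers every finite $D$ when $s$ is $1$ or a prime. If no element of $D$ divides $s$, then so can SG values. See Section~\ref{sec_easy}.

We borrow several ideas. Placing NOR gates at points with distinct differences, and using the remaining differences as moves that make all other points $N$-positions, comes from Fink~\cite{fink} and Larsson and W\"astlund~\cite{lw}; we use it in Lemmas~\ref{lem_columns} and~\ref{lem_circuit}. Lemma~\ref{lem_qbf} evaluates a quantified formula on an exponentially long word listing all assignments, as Markey and Schnoebelen~\cite{ms} do for temporal logic on compressed paths. Section~\ref{sec_easy} uses the bottleneck argument of \cite{fn,nr} and the dynamic program of \cite{nr}.

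\section{A PSPACE-complete game}\label{sec_hard}

\begin{theorem}\label{thm_main}
There exist a positive integer $s$ and a finite set $D$ such that the following problem is PSPACE-complete under polynomial-time many-one reductions: given $n$ in binary, decide whether $n$ is a $P$-position of $\imark(\{s\},D)$.
\end{theorem}

The upper bound holds for every game in the family.

\begin{lemma}\label{lem_space}
For fixed finite $S$ and $D$, the SG function of $\imark(S,D)$ is computable in polynomial space.
\end{lemma}

\begin{proof}
Let $E$ be the set of products of elements of $D$ that are at most $n$, including the empty product. Then $|E|\le(1+\log_2n)^{|D|}$. Let $t$ run from $0$ to $n$. For each $e\in E$, store the SG values of the last $\max S$ positions up to $\lfloor t/e\rfloor$; these values are at most $|S|+|D|$. When $t$ increases, go through the $e\in E$ that divide $t$ in decreasing order and compute $\SG(t/e)$. The values of the subtraction options are stored, and those of the division options $t/(ed)$ have just been computed.
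\end{proof}

For the lower bound we pass from the game to masked games, then to circuits, then to programs on a ternary tree, and finally to quantified Boolean formulas.

\subsection{Isolating columns}

Let $\M$ be the set of positive integers coprime to $7\cdot11\cdot13$. Fix integers $k,h\ge1$ and a finite set $A$ of positive integers, and put
\begin{equation*}
s=3\cdot7^{13}\cdot11^{13}\cdot13^{2^k+h},\qquad W_j=7^{12}\cdot11^{12}\cdot13^{2^j},\qquad s_j=s/W_j\qquad(1\le j\le k).
\end{equation*}
A \emph{link} is a triple $(i,j,c)$ with $1\le i<j\le k$ and $c\in\M$. A \emph{ban} is a pair $(j,\mu)$ with $1\le j\le k$ and $\mu\in\M$.

\begin{lemma}\label{lem_columns}
Given finitely many links and bans, there is a finite set $D$ for which the sets
\begin{equation*}
P_j=\{m\in\M: W_jm\text{ is a $P$-position of }\imark(\{s\},D)\}
\end{equation*}
obey the following rule. A number $m\in\M$ belongs to $P_j$ if and only if none of these conditions holds:
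\begin{itemize}
\item[(a)] $m-s_j\in P_j$;
\item[(b)] $m/3^a\in P_j$ for some $a\in A$;
\item[(c)] $m/c\in P_i$ for some link $(i,j,c)$;
\item[(d)] $\mu$ divides $m$ for some ban $(j,\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
The \emph{column} $(x,y,z)$ consists of the positions $7^x11^y13^zm$ with $m\in\M$. We only consider columns with $x,y\le12$ and $z\le2^k$. For these, $s/(7^x11^y13^z)$ is odd, is divisible by $3\cdot7\cdot11\cdot13$, and is not divisible by $9$. In particular, subtracting $s$ preserves the column and changes the parity of $m$.

Call the columns $(x,0,0)$ and $(0,y,0)$ \emph{axial}, and the columns $(12,12,2^j)$, $1\le j\le k$, \emph{active}. Call a column \emph{dead} if it is neither axial nor active and $\max(x,y)\ge5$. Let
\begin{equation*}
\Lambda=\{3^a,\ 2\cdot3^a:0\le a\le\max(A\cup\{1\})\}.
\end{equation*}
For a dead or active column $X=(x,y,z)$ with $x\ge y$, let $e=4$ if $x\ge9$ and $e=0$ otherwise, and put
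\begin{equation*}
K(X)=\{7^{x-i}11^y13^z\lambda: e+1\le i\le e+4,\ \lambda\in\Lambda\}.
\end{equation*}
Here always $x-i\ge1$. If $x<y$, define $K(X)$ in the same way with the roles of $7$ and $11$ exchanged. The set $D$ consists of:
\begin{itemize}
\item[(D1)] $3^a$ for $a\in A$;
\item[(D2)] $2\rho$, $\rho^2$, $3\rho$, $6\rho^2$, $3\rho^3$ for $\rho\in\{7,11\}$;
\item[(D3)] the elements of $K(X)$ for every dead column $X$;
\item[(D4)] the elements of $\mu\cdot K(12,12,2^j)$ for every ban $(j,\mu)$;
\item[(D5)] $13^{2^j-2^i}c$ for every link $(i,j,c)$.
\end{itemize}
Every number in (D3)--(D5) is a multiple of $13$ or of $77$. So only (D1) and (D2) apply in the axial columns.

\medskip\noindent\emph{Axial columns.} We claim that for all $\rho\in\{7,11\}$, $e\in\{0,4\}$ and $m\in\M$,
\begin{equation}\label{eq_cover}
\rho^im/\lambda\text{ is a $P$-position for some $i\in[e+1,e+4]$ and some $\lambda\in\Lambda$ dividing $m$.}
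\end{equation}

Suppose first that $3\nmid m$. All moves preserve this property, and the only divisors that can apply are $2\rho$ and $\rho^2$. In particular, $m$ itself is terminal if $m<s$.

If $m$ is odd then $\rho m$ has no division option. If $m$ is even and $\rho m<s$, then $\rho m$ has the terminal option $m/2$. Since subtraction changes the parity of $m$, induction on $m$ shows that $\rho m$ is a $P$-position if and only if $m$ is odd.

The same holds for $\rho^5m$. Indeed, for odd $m$ its only division option is $\rho^3m$, which is an $N$-position because it has the option $\rho m$. Now let $m$ be even and $\rho^5m<s$. The options of $\rho^3m$ are $\rho m$ and $\rho^2m/2$. Both are $N$-positions, the second because it has the terminal option $m/2$. So $\rho^3m$ is a $P$-position, and $\rho^5m$ is an $N$-position. The same induction now applies.

Thus, for odd $m$, the position $\rho^{e+1}m$ is a $P$-position and $\rho^{e+3}m$ is an $N$-position. For even $m$, the only option of $\rho^{e+3}m$ that can be a $P$-position is therefore $\rho^{e+2}m/2$. In all cases one of
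\begin{equation}\label{eq_three}
\rho^{e+1}m,\qquad\rho^{e+3}m,\qquad\rho^{e+2}m/2\ \ (\text{if $m$ is even})
\end{equation}
is a $P$-position, which proves (\ref{eq_cover}) for $3\nmid m$.

Next suppose that $m$ is divisible by $3$ but not by $9$. Applying (\ref{eq_three}) to $m/3$ gives (\ref{eq_cover}). It also shows that $\rho^{e+4}m$ is an $N$-position, by one of the divisors $3\rho^3$, $3\rho$, $6\rho^2$.

Finally suppose that $9\mid m$. The subtraction option of $\rho^{e+4}m$, if there is one, is $\rho^{e+4}m'$ with $m'$ divisible by $3$ but not by $9$, so it is an $N$-position. Hence $\rho^{e+4}m$ or one of its division options is a $P$-position. By (D1) and (D2), all these positions have the form required in (\ref{eq_cover}). This proves the claim.

\medskip\noindent\emph{Dead columns.} By (\ref{eq_cover}) and (D3), every position in a dead column is an $N$-position.

\medskip\noindent\emph{Active columns.} Consider the options of $W_jm$. Subtraction and (D1) give conditions (a) and (b). The moves (D2) lead to dead columns.

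Consider a move in (D3) or (D4) that comes from $K(X)$, where $X=(x,y,z)$ and, by symmetry, $x\ge y$. If it is legal, it leads to the column
\begin{equation*}
(12-x+i,\ 12-y,\ 2^j-z).
\end{equation*}
The first coordinate is at most $11$ because $i<x$. It is at least $5$ because either $i\ge5$, or $x\le8$ and $i\ge1$. So this column is dead unless $y=12$ and $z=2^j$, that is, unless $X=(12,12,2^j)$. In that case the move comes from a ban $(j,\mu)$. The moves of this ban are all illegal if $\mu\nmid m$. If $\mu\mid m$, one of them leads to a $P$-position, by (\ref{eq_cover}) applied to $m/\mu$. This gives condition (d).

The move (D5) of a link $(i,j',c)$, if legal, leads to the column $(12,12,2^j-2^{j'}+2^i)$. This column is dead unless $2^j+2^i=2^{j'}+2^l$ for some $l$. Since $i\ne j'$, that equation forces $j'=j$ and $l=i$. This gives condition (c).
\end{proof}

\subsection{Masking positions}

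For $h\ge1$ put $Q=7\cdot11\cdot13^h$ and $\sigma=3Q$. A \emph{mask} is a finite union of sets of the form
\begin{equation*}
\{3^vu:u>0,\ u\equiv r\pmod\sigma\},\qquad v\ge0,\quad\gcd(r,\sigma)=1.
\end{equation*}
Given a finite set $A$ of positive integers and a mask $B$, define $\cP\subseteq\M$ recursively: for $m\in\M$,
\begin{equation}\label{eq_masked}
m\in\cP\iff m\notin B,\quad m-\sigma\notin\cP,\quad\text{and}\quad m/3^a\notin\cP\text{ for all }a\in A.
\end{equation}

\begin{lemma}\label{lem_mask}
For all $h,A,B$ there are a positive integer $W$ and a finite set $D$ such that, for $m\in\M$, the position $Wm$ is a $P$-position of $\imark(\{W\sigma\},D)$ if and only if $m\in\cP$.
\end{lemma}

\begin{proof}
Let $\M'$ be the set of elements of $\M$ not divisible by $3$. Write $B=\bigcup_{v=0}^V3^vU_v$, where each $U_v\subseteq\M'$ is a union of residue classes modulo $\sigma$. We apply Lemma~\ref{lem_columns} with $k=4(V+1)+5$ and $W=W_k$. The numbers $s_j$ are now fixed, so the links and bans may depend on them. Each $s_j$ is an odd multiple of $s_k=\sigma$.

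We refer to the $j$th active column as column $j$. In every column $j<k$ we ban $3$. Then $P_j\subseteq\M'$, and condition (b) plays no role there. While describing these columns we consider only numbers in $\M'$. The first four columns serve to produce the set $\{1\}$.
\begin{itemize}
\item In column $1$ ban $2$. Then $P_1$ consists of the odd numbers.
\item Add the link $(1,2,5)$, which excludes the odd multiples of $5$ from $P_2$. Every residue class modulo $s_2$ contains such a multiple below $10s_2$. From there on, exactly the even elements of the class lie in $P_2$. So all odd elements of $P_2$ are below $10s_2$. Also $1\in P_2$.
\item In column $3$ ban $2$, and add the link $(2,3,1)$. Then $P_3$ consists of the odd numbers outside $P_2$.
\item In column $4$ ban every $\mu\in\M$ with $1<\mu<10s_2$, and add the link $(3,4,1)$. A number $m>1$ that escapes the bans is odd and at least $10s_2$, so it lies in $P_3$. Since $1\notin P_3$, we get $P_4=\{1\}$.
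\end{itemize}

A link $(4,j,c)$ now excludes just the number $c$ from $P_j$. In a column with no further constraints, outcomes alternate along each residue class modulo $s_j$, and excluding the least element of a class reverses the phase of that class. So we can choose, separately for each class, whether $P_j$ contains its odd elements or its even elements.

For each $v$ take four new columns $j,\ldots,j+3$. Arrange that $P_j$ consists of the even numbers in $U_v$ and the odd numbers outside $U_v$, and that $P_{j+1}$ consists of the odd numbers in $U_v$ and the even numbers outside $U_v$. In column $j+2$ ban $2$, and add the link $(j,j+2,1)$. Then $P_{j+2}$ is the set of odd elements of $U_v$. Add the links $(1,j+3,1)$ and $(j+1,j+3,1)$. Then $P_{j+3}$ is the set of even elements of $U_v$. Finally add the links $(j+2,k,3^v)$ and $(j+3,k,3^v)$.

Column $k$ has no bans, and condition (c) holds there exactly when $m\in B$. So $P_k$ satisfies (\ref{eq_masked}), and $P_k=\cP$.
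\end{proof}

\subsection{Simulating circuits}

A \emph{circuit} is a finite list of gates, numbered from $1$. Given integer parameters $b\ge3$ and $\kappa\ge1$, each gate has a value in $\{0,1\}$ at each time $t\ge0$. There are four types of gates.
\begin{itemize}
\item A \emph{plain gate} has a set of earlier gates as inputs, and its value is the NOR of their values at time $t$. With no inputs, its value is $1$.
\item A \emph{memory gate} has a set of earlier gates as inputs, none of them a memory gate. Its value is the NOR of their values at time $t$ and its own value at time $t-1$. The latter is taken to be $0$ when $t=0$.
\item A \emph{feedback gate} reads one other gate, earlier or later, which is not a memory gate. Its value is $0$ if and only if $t=bt'+\kappa$ for some time $t'\ge0$ at which that gate has value $1$.
\item A \emph{clock gate} has value $0$ if and only if $t\equiv\varepsilon\pmod3$, for a specified $\varepsilon\in\{0,2\}$.
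\end{itemize}
The values are well defined because $bt'+\kappa>t'$. We always assume that gates $1,2,3$ are plain gates with no inputs.

\begin{lemma}\label{lem_circuit}
For every circuit there are parameters $b,\kappa$, positive integers $s,W,Q$, and a finite set $D$ such that gate $j$ has value $1$ at time $t$ if and only if
\begin{equation}\label{eq_position}
W\cdot3^{4^j}(1+Qt)
\end{equation}
is a $P$-position of $\imark(\{s\},D)$. If $j$ is not a memory gate, then the positions (\ref{eq_position}) lie in one residue class modulo $s$, which contains no other $P$-positions.
\end{lemma}

\begin{proof}
Let $G$ be the number of gates, let $r_j=4^j$, and let $R=\{r_1,\ldots,r_G\}$. Choose $h$ so that $Q=77\cdot13^h$ exceeds $3^{3r_G}$, and let $T$ be the multiplicative order of $3$ modulo $Q$. Since $3^T>Q$, we have $T>3r_G$. Put
\begin{equation*}
b=3^T,\qquad\kappa=(b-1)/Q,\qquad y_t=1+Qt,\qquad\text{so that}\qquad by_t=y_{bt+\kappa}.
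\end{equation*}
By uniqueness of base-$4$ expansions,
\begin{equation}\label{eq_sidon}
\text{a sum of at most three elements of $R$, taken modulo $T$, determines its terms.}
\end{equation}

Call an integer \emph{spare} if it is not congruent modulo $T$ to any $\alpha-\beta$ with $\alpha,\beta\in R$. We claim that for every residue $x\notin R$ modulo $T$, one of $x-r_1$, $x-r_2$, $x-r_3$ is spare. Otherwise $x-r_i\equiv\alpha_i-\beta_i$ for $i=1,2,3$, and $\beta_i\ne r_i$ because $x\notin R$. For $i\ne j$ we get $r_i+\alpha_i+\beta_j\equiv r_j+\alpha_j+\beta_i$, so (\ref{eq_sidon}) forces $r_i=\alpha_j$. Then $r_1=\alpha_3=r_2$, a contradiction.

Let $A$ consist of the spare numbers in $[1,T]$, the number $r_j-r_i$ whenever $i$ is an input of $j$, and the number $T+r_j-r_i$ whenever a feedback gate $j$ reads $i$.

Let $\cU\subseteq\M$ be the set of positive integers congruent to a power of $3$ modulo $Q$. For $m\in\cU$ define the \emph{index} $\ind(m)\in[0,T-1]$ by $m\equiv3^{\ind(m)}\pmod Q$, and let $v(m)$ be the exponent of $3$ in $m$. The moves in (\ref{eq_masked}) preserve $\cU$. Subtracting $\sigma$ preserves the index, and dividing by $3^a$ lowers it by $a$ modulo $T$. The numbers of index $r_j$ with $v(m)\ge r_j$ are exactly the numbers $3^{r_j}y_t$.

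Let $B$ consist of those $m\in\cU$ for which one of the following holds:
\begin{itemize}
\item[(B1)] $v(m)=0$;
\item[(B2)] $\ind(m)\notin R$ and $v(m)\le2T$;
\item[(B3)] $\ind(m)=r_j$ and $v(m)<r_j$, where $j$ is not a memory gate;
\item[(B4)] $m=3^{r_j}y_t$, where $j$ is a clock gate that has value $0$ at time $t$.
\end{itemize}
This is a mask. For (B4), note that $Q\equiv2\pmod3$, so the numbers $y_t$ with $t\equiv\varepsilon\pmod3$ form a class coprime to $\sigma$ when $\varepsilon\in\{0,2\}$.

Let $\cP$ be given by (\ref{eq_masked}). We prove the following by induction on $m\in\cU$:
\begin{itemize}
\item[(i)] if $\ind(m)\notin R$, then $m\notin\cP$;
\item[(ii)] if $m=3^{r_j}y_t$, then $m\in\cP$ if and only if gate $j$ has value $1$ at time $t$.
\end{itemize}

For (i), by (B2) we may assume that $v(m)>2T$. By the claim above, there is a spare $a\in[1,T]$ such that $m/3^a$ has index $r_i$ with $i\le3$. Since $v(m/3^a)>T>r_i$ and gate $i$ always has value $1$, statement (ii) gives $m/3^a\in\cP$. So $m\notin\cP$.

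For (ii), consider any number of index $r_j$ that is at most $m$. By (i), its only division options that matter are those whose index lies in $R$. A spare exponent never leads to such an option. By (\ref{eq_sidon}), neither does an exponent that was put into $A$ on behalf of a gate other than $j$. So only the exponents of gate $j$ itself matter.

If $i$ is an input of $j$, the corresponding move leads from $m$ to $3^{r_i}y_t$, as it should. If $j$ is a feedback gate reading $i$, the move leads to $3^{r_i}y_t/b$. When $t=bt'+\kappa$, this is $3^{r_i}y_{t'}$. Otherwise $b\nmid y_t$, so the move is illegal or leads to a number in (B3). Clock gates are handled by (B4), and this is the only way in which $m$ can lie in $B$.

It remains to consider the option $m-\sigma$. If $t=0$ it does not exist, since $3^{r_j}<\sigma$. Let $t\ge1$. We have $v(m-\sigma)=1$, so if $j$ is not a memory gate then $m-\sigma\notin\cP$ by (B3).

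Now let $j$ be a memory gate. We get from $3^{r_j}y_{t-1}$ to $m$ by adding $\sigma$ exactly $3^{r_j-1}$ times. Every intermediate number $m'$ satisfies $1\le v(m')<r_j$, so it is not in $B$. For an input $i$ of $j$, the corresponding division option of $m'$, if legal, has index $r_i$ and fewer than $r_i$ factors $3$, so it lies in (B3). Hence $m'\in\cP$ if and only if $m'-\sigma\notin\cP$. There is an even number of intermediate numbers, so $m-\sigma\in\cP$ if and only if $3^{r_j}y_{t-1}\in\cP$. Thus the subtraction move supplies the value of gate $j$ at time $t-1$. This proves (ii).

Now apply Lemma~\ref{lem_mask}, with $s=W\sigma$. The last assertion follows from (B3), since the class of $W3^{r_j}$ modulo $s$ consists of the numbers $Wm$ with $m\equiv3^{r_j}\pmod\sigma$.
\end{proof}

\subsection{Simulating tree programs}

Regard the words over $\{0,1,2\}$ as the nodes of a tree, in which $u$ has the children $u0,u1,u2$. The words of length $\ell$ form \emph{level} $\ell$. Order the nodes by level, and lexicographically within each level.

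A \emph{tree program} is a finite list of Boolean functions on the nodes, called \emph{signals}. The value of each signal at a node $u$ is defined by one of these rules:
\begin{itemize}
\item[(R1)] whether $u$ is the root, or whether $u$ ends in a specified digit;
\item[(R2)] a Boolean function of earlier signals at $u$;
\item[(R3)] the value at the parent of $u$ of any specified signal of the list ($0$ at the root);
\item[(R4)] $\Last(w,x)$, for earlier signals $w$ and $x$: the value of $x$ at the last node $u'<u$ with $w(u')=1$, or $0$ if there is no such node.
\end{itemize}
We assign times to the nodes by letting $\tau$ be $0$ at the root and setting $\tau(ui)=b\tau(u)+\kappa+i$. Since $b\ge3$ and $\kappa\ge1$, the map $\tau$ is strictly increasing.

\begin{lemma}\label{lem_tree}
For every tree program there is a circuit, with a designated plain gate for each signal $x$, such that for all parameters $b,\kappa$ this gate has value $x(u)$ at time $\tau(u)$ and value $0$ at all other times.
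\end{lemma}

\begin{proof}
Plain gates can compute every Boolean function. A memory gate with no inputs has value $1$ exactly at even times. Together with two clock gates, this makes $t\bmod6$ available. Write $[C]$ for the truth value of a condition $C$. We build three devices.

\emph{Flip-flops.} Let $o$ be a memory gate with one input $f$, and put $\varphi(t)=o(t)\oplus[t\text{ even}]$. Then $\varphi(-1)=0$. If $f(t)=0$ then $\varphi(t)=\varphi(t-1)$. If $f(t)=1$ then $\varphi(t)=[t\text{ even}]$, and we say that the flip-flop $\varphi$ \emph{fires} at time $t$.

\emph{Delays.} Given $x$, we produce $x(t-1)$, with the value $0$ at $t=0$. For each residue $i$ modulo $6$ take a flip-flop $\varphi_i$. It fires at every time $t\equiv i-1$, which gives it the value $[i\text{ odd}]$. At a time $t\equiv i$ it fires if and only if $x(t)=[i\text{ even}]$. It fires at no other times. Thus, for $t\equiv i$, it holds $x(t)$ at times $t$ and $t+1$; for $t=0$ this uses the initial value of $\varphi_0$. The required output at time $t$ is $\varphi_{(t-1)\bmod6}(t)$.

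\emph{Last values.} Given $w$ and $x$, we produce $x(t')$ for the last time $t'<t$ with $w(t')=1$, or $0$ if there is none. Using delays, define the \emph{target} at time $t$ to be $x(t-1)$ if $w(t-1)=1$, to be $x(t-2)$ if $w(t-1)=0$ and $w(t-2)=1$, and to be undefined otherwise. Let a flip-flop fire when the target is defined and equals $[t\text{ even}]$. Output the target if it is defined, and the value of the flip-flop otherwise. If $t'\le t-3$, then the target was $x(t')$ at the two times $t'+1$ and $t'+2$. The flip-flop took this value at one of them and has not fired since. So the output is correct.

Now we implement the rules. For a plain gate $x$, let $x^{\uparrow}$ be the negation of a feedback gate reading $x$. It has value $x(t')$ at time $bt'+\kappa$, and $0$ at other times. Let $x^{\uparrow i}$ be $x^\uparrow$ delayed $i$ times. The condition $[t=0]$ is the negation of the delayed constant $1$. Hence we can form a plain gate
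\begin{equation*}
\omega=[t=0]\vee\omega^{\uparrow0}\vee\omega^{\uparrow1}\vee\omega^{\uparrow2},
\end{equation*}
and it has value $1$ exactly at the times $\tau(u)$. Rule (R1) is given by $[t=0]$ and by $\omega^{\uparrow i}$. Rule (R3) is given by $x^{\uparrow0}\vee x^{\uparrow1}\vee x^{\uparrow2}$. For (R2) and (R4), apply the Boolean function or the last-value device, and take the conjunction with $\omega$.
\end{proof}

\subsection{Evaluating quantified formulas}

From now on a signal may take values in any finite set, encoded by a tuple of bits. By (R2), we may also use the version of $\Last$ that allows $u'=u$.

\begin{lemma}\label{lem_tm}
Let a deterministic one-tape Turing machine run forever, starting from a blank tape. There is a tree program with a signal whose value at every node of level $\ell\ge1$ is the state of the machine after $\ell-1$ steps.
\end{lemma}

\begin{proof}
Write the configuration after $\ell$ steps as a word with letters numbered $0,\ldots,2\ell$, describing the tape squares $-\ell,\ldots,\ell$. The letter under the head also records the state. Letter $j$ of the next configuration is a fixed function of letters $j-2,j-1,j$ of the current one, where missing letters are blanks.

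We store configuration $\ell$, in order, on $2\ell+1$ nodes of level $\ell$, with a flag on the last letter. The root holds the initial configuration. The node holding letter $j$ passes letter $j$ of the next configuration to its child $0$. The flagged node also passes the two new letters to its children $1$ and $2$, and the flag to its child $2$. The children receive this information by (R1)--(R3).

For this, a node holding a letter has to know the two preceding letters. Letter $0$ is always at the node $0^\ell$, which can be recognized by (R1)--(R3), and there both are blanks. Any other such node obtains the preceding letter by applying $\Last$ to the nodes that hold letters. A second application of $\Last$, to the signal just defined, gives the letter before that.

At the node $0^\ell$, applying $\Last$ to the nodes that hold the head gives the state after $\ell-1$ steps. One more application passes this state to the rest of the level.
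\end{proof}

\begin{lemma}\label{lem_qbf}
There is a tree program with a signal $x$ such that it is PSPACE-hard to decide, given a word $u$, whether $x(u)=1$.
\end{lemma}

\begin{proof}
Deciding the truth of a fully quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete~\cite{sm}. After adding dummy variables and repeating clauses, we may assume that the formula is
\begin{equation*}
\mathsf Q_{p-1}\xi_{p-1}\cdots\mathsf Q_0\xi_0\ \psi,
\end{equation*}
where $\psi$ has exactly $p$ clauses, and $\mathsf Q_i$ is $\exists$ for even $i$ and $\forall$ for odd $i$. Encode $\psi$ by an integer $\Psi$ with $2p^2$ bits, which tell which literals occur in which clauses.

Our program contains a Turing machine, as in Lemma~\ref{lem_tm}, whose state specifies a \emph{command} for each level. In separate signals, some nodes hold \emph{items}, which are either \emph{bars} or \emph{cells}. Every item is marked or unmarked. A cell also has a register of four bits: a \emph{live} bit, a \emph{result} bit, and two scratch bits. Initially there are no items. The command of a level determines the items of the next level. Unless stated otherwise, each item is passed to child $0$.
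\begin{itemize}
\item \textsc{Wait} changes nothing.
\item \textsc{New} discards all items and puts one cell on the first node of the next level.
\item \textsc{Grow} replaces each cell by a bar, a cell and a cell, on its children $0,1,2$.
\item \textsc{Rewind} marks all items.
\item \textsc{Shift} unmarks every item whose preceding item is not a marked bar.
\end{itemize}
New items are unmarked and have zero registers. The preceding item is found with $\Last$. The items of a level always end with a cell, so the first item of a level is never preceded by a marked bar.

After \textsc{New} and $g$ commands \textsc{Grow} there are $2^g$ cells, which we number $0,\ldots,2^g-1$ from left to right. By induction on $g$, cell $y$ is immediately preceded by exactly $\nu(y)$ bars, where $\nu(y)$ is the exponent of $2$ in $y$ and $\nu(0)=g$. Suppose that we now issue \textsc{Rewind}, followed by $i<g$ commands \textsc{Shift}. Then cell $y$ is marked if and only if $\nu(y)\ge i$, and it is preceded by a marked bar if and only if $\nu(y)>i$. The last marked cell up to $y$ is $2^i\lfloor y/2^i\rfloor$. It is preceded by a marked bar if and only if bit $i$ of $y$ is $0$. So, using $\Last$, every cell can read bit $i$ of its own number. We call this its \emph{current bit}.

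We add one more command for each of the finitely many functions $f$ of the appropriate type:
\begin{itemize}
\item \textsc{Update}$(f)$ replaces the register of each cell by $f$ applied to its register, its current bit, and the register of the preceding live cell.
\end{itemize}
Every command can be implemented by rules (R1)--(R4).

The machine works in stages $p=1,2,\ldots$. Stage $p$ begins with \textsc{New} and $g=p+2p^2$ commands \textsc{Grow}. We interpret the low $p$ bits of a cell's number as an assignment to $\xi_0,\ldots,\xi_{p-1}$, and the other bits as the code of a formula $\psi$.

The machine first has every cell evaluate its formula at its assignment. It sets all result bits to $1$. Then, for each clause and each literal, it has the cells copy the corresponding bit of the code into the first scratch bit, read the corresponding variable, and record in the second scratch bit whether the clause has been satisfied so far. At the end of a clause, the result bit is replaced by its conjunction with the second scratch bit, and that scratch bit is cleared. This sequence of commands depends only on $p$.

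Next the machine makes all cells live and performs rounds $i=0,\ldots,p-1$. In round $i$ the current bit is bit $i$. Each live cell combines its result with that of the preceding live cell, by $\vee$ if $i$ is even and by $\wedge$ if $i$ is odd. It stays live if and only if its current bit is $1$.

Before round $i$, the live cells are those whose low $i$ bits are all $1$. So a cell $y$ that survives the round has combined its result with that of cell $y-2^i$. By induction, it then holds the value of $\mathsf Q_i\xi_i\cdots\mathsf Q_0\xi_0\,\psi$, where $\psi$ and the remaining variables are given by the higher bits of $y$. At the end of the stage, the result bit of cell $y^*=2^p\Psi+2^p-1$ is the truth value of our formula.

Stage $p$ has $O(p^4)$ commands. A fixed Turing machine can generate the stages in turn, issuing \textsc{Wait} while it computes, and finish stage $p$ within a number of steps polynomial in $p$. By simulating it we find, in polynomial time, the node $u$ that holds cell $y^*$ at the end of stage $p$. The digits of $u$ that correspond to the commands \textsc{Grow} of stage $p$ are the bits of $y^*$ plus $1$, most significant first. All its other digits are $0$. We take $x$ to be the result bit, set to $0$ at nodes that hold no cell.
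\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Apply Lemma~\ref{lem_tree} to the program of Lemma~\ref{lem_qbf}, and let $j$ be the gate of the signal $x$. The resulting circuit does not depend on $b$ and $\kappa$, so we may let Lemma~\ref{lem_circuit} choose them, together with $s,D,W,Q$. All these are constants. Now $x(u)=1$ if and only if $W\cdot3^{4^j}(1+Q\tau(u))$ is a $P$-position of $\imark(\{s\},D)$. This number has $O(|u|+1)$ bits and can be computed from $u$ in polynomial time. So the problem is PSPACE-hard, and it lies in PSPACE by Lemma~\ref{lem_space}.
\end{proof}

\section{Gaps between \texorpdfstring{$P$}{P}-positions}\label{sec_gaps}

In every game $\imark(\{s\},D)$ the value $0$ appears with bounded gaps: if $n>s$ is divisible by no element of $D$, then $n$ or $n-s$ is a $P$-position. Within a single residue class modulo $s$ the situation is very different.

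\begin{theorem}\label{thm_gaps}
No algorithm can decide, given $s$, a finite set $D$ and an integer $r$, whether $\imark(\{s\},D)$ has a $P$-position congruent to $r$ modulo $s$. This remains true under the promise that the class either contains no $P$-position, or contains infinitely many with bounded gaps.
\end{theorem}

\begin{proof}
We reduce from the halting problem on a blank tape. Make the halting state of the given machine loop forever. By Lemmas~\ref{lem_tm} and~\ref{lem_tree}, there is a circuit with a gate $x$ that takes the value $1$ at some time if and only if the machine halts. Append the last-value device of Lemma~\ref{lem_tree} with $w=x$, and let the plain gate $j$ be its output. If the machine halts, then gate $j$ has value $1$ at all sufficiently large times. Otherwise it always has value $0$.

Apply Lemma~\ref{lem_circuit} and take $r=W\cdot3^{4^j}$. In the first case, the class of $r$ contains an infinite arithmetic progression of $P$-positions. In the second case it contains no $P$-position. All the constructions involved are effective.
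\end{proof}

\section{Some polynomial-time cases of \texorpdfstring{$i$-Mark$(\{s\},D)$}{i-Mark(\{s\},D)}}\label{sec_easy}

\begin{theorem}\label{thm_easy}
Fix a positive integer $s$ and a finite set $D$, and consider the game $\imark(\{s\},D)$. Then:
\begin{itemize}
\item If $dd'\nmid s$ for all $d,d'\in D$, including $d=d'$, then the outcome of $n$ is computable in polynomial time.
\item If $d\nmid s$ for all $d\in D$, then $\SG(n)$ is computable in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ be the product of the elements of $D$. Following~\cite{nr}, call a position a \emph{bottleneck} if no element of $D$ divides it. If $m>s$ is a bottleneck, then $m$ or $m-s$ is a $P$-position. By the Chinese remainder theorem, a residue class $r\bmod q$ with $\gcd(r,q)=g$ contains a number $gu$ with $u$ coprime to $L$. This number is a bottleneck unless some element of $D$ divides $g$.

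Assume the first hypothesis. Let $C$ be the class of $r$ modulo $s$, and let $g=\gcd(r,s)$. If $C$ consists of bottlenecks, then $\SG(n)=\lfloor n/s\rfloor\bmod2$ on $C$, and we call $C$ \emph{trivial}. Otherwise, we claim that $dm\in C$ for some $d\in D$ and some bottleneck $m$.

Suppose that some $d\in D$ divides $g$. Take $gu\in C$ as above and put $m=(g/d)u$. If some $d'\in D$ divided $m$, then $dd'$ would divide $g$, and hence $s$. So $m$ is a bottleneck. Now suppose that no element of $D$ divides $g$, and take any $d\in D$ that has a multiple in $C$. The numbers $m$ with $dm\in C$ form a class modulo $q=s/\gcd(d,s)$, and $\gcd(m,q)$ divides $\gcd(dm,s)=g$. So this class contains a bottleneck. This proves the claim.

For every $i\ge1$ the number $m'=m+isL$ is again a bottleneck, so one of $dm'$ and $d(m'-s)$ is blocked. Both lie in $C$. Hence there is a constant $c$ such that any $c$ consecutive positive integers include a blocked position of every nontrivial class.

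We now use the dynamic program of~\cite{nr}. Let $J(n)$ be the set of positions in $[n-c,n]$. For $n\le2c$ compute the outcomes on $J(n)$ directly. For $n>2c$, all division options of positions in $[n-2c,n]$ lie in the sets $J(\lfloor n/d\rfloor)$, $d\in D$. Given the outcomes on these sets, we find a blocked position of each nontrivial class in $[n-2c,n-c-1]$. It is an $N$-position, and we compute upwards from it. This gives all outcomes on $J(n)$. The recursion only involves the sets $J(\lfloor n/e\rfloor)$ with $e$ a product of elements of $D$, and there are $O(\log^{|D|}n)$ of them.

Now assume the second hypothesis, which implies the first. Every class modulo $s$ then contains a bottleneck. After enlarging $c$, any $c$ consecutive positive integers include a $P$-position of every class. We can locate these positions by the first part, and their SG value is $0$. The same dynamic program, computing upwards from them, gives the SG values on $J(n)$.
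\end{proof}

\section{Discussion}

The integer $s$ and the set $D$ of Theorem~\ref{thm_main} are enormous, and we made no attempt to reduce them. By Theorem~\ref{thm_easy}, unless $\mathrm P=\mathrm{PSPACE}$, the outcome problem can be PSPACE-hard only for composite $s$. It would be interesting to find the least $s$ that admits a hard game; the first open case is $s=4$. Likewise, we do not know how many divisors are needed.

Theorem~\ref{thm_easy} leaves open the complexity of the SG function when some element of $D$ divides $s$ but no product of two elements does. Could such a game have easy outcomes and hard SG values?

Finally, our results do not settle the conjecture of~\cite{fn} on the exact pattern of $\imark(\{s\},\{d\})$, nor the question of whether the value $3$ appears with bounded gaps in $\imark(\{1\},\{2,3\})$.

\end{document}
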